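\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\RD}{\mathbf{D}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\SpND}{{\mathcal D}_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{On the Average Distortion of Embedding Random Persistence Diagrams into Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Persistence diagrams usually enter a learning algorithm through a stable feature map, that is, a Lipschitz map into a
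Hilbert space. Carri\`ere and Bauer proved that such maps distort the diagram distances $d_p$ on carefully chosen pairs
of diagrams. They also observed a growing distortion on random diagrams made of $N$ independent uniform points, a
setting to which worst-case theorems do not apply. In this article, we ask whether some stable feature map avoids this
growth. We determine, up to factors depending only on $p$, the least average distortion on these random diagrams, for
every $p$ and every target dimension $n$. For $1\leq p<2$ it is $\sqrt{\log N}$ in all dimensions, so that no stable
kernel does better than total persistence. For $2\leq p<\infty$ it is $\sqrt{\log N/\log(1+\min(n,N))}$, which is
bounded exactly when $n$ is at least a power of $N$. For the bottleneck distance it is larger by a factor
$(\log N)^{1/4}$. The main tool is a sharp variance bound for vector-valued functions of a planar sample that are
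Lipschitz for the bottleneck distance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Topological Data Analysis summarizes the shape of a dataset by a {\em persistence diagram}, a finite collection of
points in the plane that record the scales at which topological features appear and disappear. Diagrams are compared
with the {\em diagram distances} $d_p$, $1\leq p\leq\infty$, which are defined by optimal matchings, and they owe much of
their success to their stability under perturbations of the data~\cite{CEH07}. In order to run a learning algorithm on
diagrams, one first sends them into a Hilbert space with a {\em feature map}. This map is asked to be Lipschitz, so that
stability is not lost, and one would like it to shrink distances as little as possible.

Carri\`ere and Bauer~\cite{CB19} showed that several standard feature maps admit no lower Lipschitz bound valid for all
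diagrams, and that no map into $\R^n$ is bi-Lipschitz, even on diagrams with one point. They then drew $N$ independent
uniform points in a triangle, regarded them as a diagram, and compared $d_1$ with the distances given by six feature
maps. All six ratios grew with $N$, three of them quite slowly.

This experiment raises a question that non-embeddability theorems cannot answer. Those theorems rest on special
configurations, such as tiny features spread along the diagonal, and a feature map could fail on all of them while
treating two random diagrams well. {\em Is the growth seen on random diagrams a defect of the maps that were tested, or
is it forced by stability?} The answer turns out to depend on both the diagram distance and the dimension.

\paragraph*{Contributions.} Let $\RD,\RD'$ be two independent random diagrams with $N$ points as above. Let
$\rho_p(N,n)$ be the infimum of the ratio
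\[
\frac{\E\, d_p(\RD,\RD')}{\E\,\|\Phi(\RD)-\Phi(\RD')\|}
\]
over all maps $\Phi$ into a Hilbert space of dimension $n\leq\infty$ that are $1$-Lipschitz for $d_p$ on diagrams with at
most $N$ points. The map may be nonlinear, and it may be tailored to $N$ and to the distribution. Up to factors depending
only on $p$, we prove that:

\begin{itemize}
\item For $1\leq p<2$, the growth is forced and the dimension is irrelevant (Theorem~\ref{th:small}):
\[ \rho_p(N,n)\asymp\sqrt{\log N}. \]
\item For $2\leq p<\infty$, the growth can be avoided, at the price of a dimension polynomial in $N$
(Theorem~\ref{th:large}):
\[ \rho_p(N,n)\asymp\sqrt{\frac{\log N}{\log(1+\min(n,N))}}. \]
\item For the bottleneck distance, the growth is forced again, at a rate that goes from $(\log N)^{3/4}$ in fixed
dimension down to $(\log N)^{1/4}$ in infinite dimension (Theorem~\ref{th:large}):
\[ \rho_\infty(N,n)\asymp\frac{(\log N)^{3/4}}{\sqrt{\log(1+\min(n,N))}}. \]
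\end{itemize}

All these rates are attained by explicit maps. The main step is Proposition~\ref{prop:varlarge}: a map into $\R^n$ that
is $1$-Lipschitz for the bottleneck distance has variance $O(\log(1+\min(n,N))/N)$. Finally, we return to the experiment
of~\cite{CB19} and show that its three slowly growing ratios are of order $\sqrt{\log N}$, which is the best possible.

\paragraph*{Related work.}
The embedding results for persistence diagrams that we know of are about worst-case pairs. Without a bound on the number
of points, there is no coarse embedding into a Hilbert space for $p=\infty$~\cite{BW20} or $p>2$~\cite{Wag21}. With such a
bound, bi-Lipschitz embeddings into $\ell_2$ exist~\cite{BGP22}, and there are explicit maps with controlled distortion
functions~\cite{MV24,MMV26}. For Wasserstein spaces of measures, obstructions are given in~\cite{NS07,ANN18} and
bi-H\"older embeddings in~\cite{LM26}. The closest of these to our work is the lower bound of Naor and
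Schechtman~\cite{NS07} for embedding planar transportation cost into $L_1$, which is also the square root of a logarithm
and also comes from the planar Sobolev embedding. Its proof passes to linear maps by differentiation, so it gives no
information on a prescribed distribution of inputs. Average distortion was introduced by Rabinovich~\cite{Rab08}, and its
interplay with dimension was studied by Naor~\cite{Nao21}. To our knowledge, it has not been determined for random
diagrams or for random planar samples.

On the probabilistic side, the numerator of our ratio is governed by the matching theorems of Ajtai, Koml\'os and
Tusn\'ady~\cite{AKT84} and of Leighton and Shor~\cite{LS89}, which we only have to adapt to the presence of the
diagonal. Our contribution is the denominator. Concentration has been studied for particular real-valued functionals,
such as matching costs~\cite{Tal95,DMT26}, whereas we need a bound for all stable vector-valued maps with the right
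dependence on $n$. Our proof uses two known linear estimates, which we reprove in the form we need: one on Bernstein
widths, due to Bourgain and Gromov~\cite{BG89}, and one on random submatrices, due to Tropp~\cite{Tro09}. Our optimal map
for $p\geq2$ is a truncation of the negative Sobolev norm that is used to linearize the quadratic matching problem
in~\cite{CLPS14,AST19}.

\section{Background}
\label{sec:background}

\subsection{Persistence Diagrams}

A {\em persistence diagram} is here a finite multiset of points lying strictly above the diagonal
$\Delta=\{(s,s):s\in\R\}$. We will not need to know how diagrams are computed from data.

\paragraph*{Notation.} Throughout, $N\geq2$, $[N]=\{1,\dots,N\}$, and $\SpND$ is the space of diagrams with at most $N$
points. We let $\HS_n=\R^n$ for an integer $n\geq1$ and $\HS_\infty=\ell_2$, with Hilbert norm $\|\cdot\|$. We set
\[
\sigma_p=N^{\frac1p-\frac12}\qquad\text{and}\qquad\Lambda=\log(1+\min(n,N)).
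\]
The letters $c,C$ denote positive constants that depend at most on $p$ and may change from line to line, and $A\asymp B$
means $cB\leq A\leq CB$. The variance of a random vector $Y$ is $\Var(Y)=\E\|Y-\E Y\|^2$. The letters $r_1,r_2,\dots$
denote independent uniform signs. We use Khintchine's inequality in the following form: for vectors $y_i$ in a Hilbert
space,
\begin{equation}\label{eq:khintchine}
\E\Big\|\sum_i r_iy_i\Big\|\geq c\Big(\sum_i\|y_i\|^2\Big)^{1/2}.
\end{equation}

\paragraph*{Diagram distances.} A {\em partial matching} between two diagrams is a bijection between a part of the
first and a part of the second. A matched pair $(z,z')$ costs $\|z-z'\|_\infty$, and an unmatched point $z$ costs its
distance $\|z-\Delta\|_\infty$ to the diagonal. The {\em diagram distance} $d_p$ is the least $\ell_p$ norm of the list of
costs of a partial matching, and $d_\infty$ is called the {\em bottleneck distance}. On $\SpND$ the list has at most $2N$
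entries, so
\begin{equation}\label{eq:holder}
d_p\leq(2N)^{\frac1p-\frac1q}\,d_q\qquad\text{for }1\leq p\leq q\leq\infty.
\end{equation}

\paragraph*{Random diagrams.} Let $T=\{(s,t):0\leq s\leq t\leq1\}$. As in~\cite{CB19}, we let $\RD=\{Z_1,\dots,Z_N\}$ and
$\RD'=\{Z'_1,\dots,Z'_N\}$, where all $2N$ points are independent and uniform in $T$. It is convenient to parametrize $T$
by the square $Q=[0,1]^2$, using
\[
\psi(s,t)=(s,t)+\tfrac12\min(s,1-t)\,(-1,1).
\]
This is a bijection from $Q$ to $T$, which is affine with determinant $\frac12$ on both sides of the line $s+t=1$. Both
$\psi$ and $\psi^{-1}$ are $2$-Lipschitz for $\|\cdot\|_\infty$. Moreover, for $y=(s,t)\in Q$,
\begin{equation}\label{eq:boundary}
\dist(y,\partial Q)\leq\min(t,1-s)=2\,\|\psi(y)-\Delta\|_\infty.
\end{equation}
For $x\in Q^N$, let $\Dg(x)$ be the diagram formed by those points $\psi(x_i)$ that are not on $\Delta$. We may then
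take $Z_i=\psi(X_i)$ and $Z_i'=\psi(X_i')$, where $X,X'$ are independent and uniform in $Q^N$, so that $\RD=\Dg(X)$ and
$\RD'=\Dg(X')$.

\paragraph*{Random matchings.} For $x,x'\in Q^N$, let $|x-x'|_p$ be the $\ell_p$ norm of
$(\|x_i-x_i'\|_\infty)_{i\in[N]}$, and let $W_p(x,x')$ be its minimum over all reorderings of $x'$. Then
\begin{equation}\label{eq:dW}
d_p(\Dg(x),\Dg(x'))\leq2\,W_p(x,x').
\end{equation}
We use two classical results. See the introduction of~\cite{AST19} for the first statement, and Theorem~1.3
in~\cite{GRK05} for the second.

\begin{thm}[\cite{AKT84}]\label{th:AKT}
For $1\leq p<\infty$, one has $\E\,W_p(X,X')\asymp\sigma_p\sqrt{\log N}$.
\end{thm}

\begin{thm}[\cite{LS89}]\label{th:LS}
There are constants $c_0,C_0>0$ such that, with probability tending to $1$ as $N\to\infty$,
\[ c_0\,\sigma_\infty(\log N)^{3/4}\leq W_\infty(X,X')\leq C_0\,\sigma_\infty(\log N)^{3/4}. \]
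\end{thm}

\subsection{Average distortion}

\begin{defin}
A feature map $\Phi:\SpND\to\HS_n$ is {\em $d_p$-stable} if it is $1$-Lipschitz for $d_p$. Its {\em spread} is
$\spr(\Phi)=\E\|\Phi(\RD)-\Phi(\RD')\|$. The least {\em average distortion} is
\[
\rho_p(N,n)=\inf\left\{\frac{\E\,d_p(\RD,\RD')}{\spr(\Phi)}\ :\ \Phi:\SpND\to\HS_n\text{ is $d_p$-stable}\right\}.
\]
\end{defin}

Thus stability is required for all pairs of diagrams, while the lower bound is only required on average. Since $\SpND$
is separable, larger Hilbert spaces than $\ell_2$ would not change anything. We will bound spreads by variances, through
\begin{equation}\label{eq:sprvar}
\spr(\Phi)^2\leq\E\|\Phi(\RD)-\Phi(\RD')\|^2=2\Var(\Phi(\RD)).
\end{equation}

\begin{defin}
A function $F:Q^N\to\R^n$ is {\em $p$-admissible} if it is symmetric in its $N$ arguments and
$\|F(x)-F(x')\|\leq|x-x'|_p$ for all $x,x'\in Q^N$.
\end{defin}

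\begin{rem}\label{rem:reduction}
If $\Phi:\SpND\to\R^n$ is $d_p$-stable, then $F(x)=\frac12\Phi(\Dg(x))$ is $p$-admissible by~\eqref{eq:dW}. So it is
enough to bound $\Var(F(X))$ for admissible $F$. The case $n=\infty$ follows from the finite case by keeping the first
$n$ coordinates and letting $n\to\infty$.
\end{rem}

Lipschitz functions on $Q^N$ are differentiable almost everywhere. We write $\partial_{i,1},\partial_{i,2}$ for the
derivatives with respect to the two coordinates of $x_i$, and $\nabla_i=(\partial_{i,1},\partial_{i,2})$. If $F$ is
$p$-admissible, $p>1$ and $\frac1p+\frac1q=1$, then by duality, at every point of differentiability,
\begin{equation}\label{eq:dual}
\sum_{i=1}^N\|\nabla_i\langle a,F\rangle\|_1^q\leq1\qquad\text{for all }\|a\|\leq1.
\end{equation}

\section{Mapping random diagrams into separable Hilbert spaces}
\label{sec:small}

Our first main result concerns $p<2$, where the dimension plays no role. We begin with three lemmas that will also
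serve in the next section. The first one says that the diagonal does not change the order of the matching cost.

\begin{lem}\label{lem:size}
For $1\leq p<\infty$, one has $\E\,d_p(\RD,\RD')\asymp\sigma_p\sqrt{\log N}$.
\end{lem}

\begin{proof}
The upper bound follows from~\eqref{eq:dW} and Theorem~\ref{th:AKT}. By~\eqref{eq:holder}, it is enough to prove the
lower bound for $p=1$. By Kantorovich--Rubinstein duality, $W_1(Z,Z')$ is the supremum of $\sum_i(g(Z_i)-g(Z_i'))$ over
the functions $g:T\to\R$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. For $z=(s,t)$, let $m(z)=\frac{s+t}2$ and
$\pi(z)=(m(z),m(z))$. The function $g-g\circ\pi$ is $2$-Lipschitz and vanishes on $\Delta$, so it contributes at most
$2d_1(\RD,\RD')$ to this sum. After an integration by parts, the function $g\circ\pi$ contributes at most
\[
\int_0^1\Big|\sum_{i=1}^N\big(\mathbf 1_{m(Z_i)\leq s}-\mathbf 1_{m(Z'_i)\leq s}\big)\Big|\,{\rm d}s,
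\]
whose expectation is at most $\sqrt N$. Since $W_1(X,X')\leq2W_1(Z,Z')$, we obtain
$\E\,d_1(\RD,\RD')\geq\frac14\E\,W_1(X,X')-\frac12\sqrt N$. Theorem~\ref{th:AKT} gives the result for large $N$, and the
remaining values of $N$ only affect the constant.
\end{proof}

The second lemma deals with {\em additive} feature maps, those of the form $\Sigma_\phi(\Dg)=\sum_{z\in\Dg}\phi(z)$.

\begin{lem}\label{lem:additive}
Let $\phi$ be a measurable function with values in $\HS_n$ which is bounded on $T$, and let $Y=\phi(Z_1)-\phi(Z_1')$. Then
\[
\spr(\Sigma_\phi)\geq c\sqrt N\,\E\|Y\|\qquad\text{and}\qquad
\E\|\Sigma_\phi(\RD)-\Sigma_\phi(\RD')\|^2=N\,\E\|Y\|^2.
\]
In particular, for $1\leq p\leq\infty$, the normalized total persistence
$\Dg\mapsto(2N)^{\frac1p-1}\sum_{z\in\Dg}\|z-\Delta\|_\infty$ is a real-valued $d_p$-stable map with spread at least
$c\,\sigma_p$.
\end{lem}

\begin{proof}
The vectors $Y_i=\phi(Z_i)-\phi(Z_i')$ are independent and symmetric, which gives the identity. It also shows that
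$\sum_iY_i$ has the law of $\sum_ir_iY_i$, so the inequality follows from~\eqref{eq:khintchine} and
$(\sum_i\|Y_i\|^2)^{1/2}\geq N^{-1/2}\sum_i\|Y_i\|$. Finally, $z\mapsto\|z-\Delta\|_\infty$ is $1$-Lipschitz and vanishes
on $\Delta$, so its sum over a diagram is $1$-Lipschitz for $d_1$. We conclude with~\eqref{eq:holder}.
\end{proof}

The third lemma is where symmetry is used. Let $F:Q^N\to\R^n$ be symmetric and Lipschitz, let $R\subset[N]$ be nonempty,
and let $i\in R$. Freeze the points $X_{R^c}=(X_l)_{l\notin R}$, put the $i$-th point at $y$, and integrate over the
other points. This defines a random function on $Q$:
\begin{equation}\label{eq:uR}
u_R(y)=\E\big[F(X)\,\big|\,X_{R^c},\ X_i=y\big].
\end{equation}
Since $F$ is symmetric, $u_R$ does not depend on the choice of $i\in R$.

\begin{lem}\label{lem:average}
Let $1\leq q<\infty$. Almost surely, for all $a\in\R^n$,
\[
|R|\int_Q\|\nabla\langle a,u_R\rangle\|_1^q\leq
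\E\Big[\sum_{i\in R}\|\nabla_i\langle a,F\rangle(X)\|_1^q\ \Big|\ X_{R^c}\Big].
\]
\end{lem}

\begin{proof}
Let $i\in R$. By Fubini's theorem and dominated convergence, for almost all $X_{R^c}$ and $y$, the derivative of $u_R$ at
$y$ is the conditional expectation of the derivative of $F$ in $x_i$. Apply Jensen's inequality, integrate over $y$, and
sum over $i\in R$.
\end{proof}

\begin{prop}\label{prop:varsmall}
Let $1\leq p<2$. Every $d_p$-stable map $\Phi:\SpND\to\HS_n$ satisfies $\Var(\Phi(\RD))\leq C\sigma_p^2$.
\end{prop}

\begin{proof}
By Remark~\ref{rem:reduction}, we consider a $p$-admissible $F$. Reveal the points $X_1,\dots,X_N$ one at a time. The
$k$-th increment of the martingale $\E[F(X)\,|\,X_1,\dots,X_k]$ is $u_R(X_k)-\int_Qu_R$, with $R=\{k,\dots,N\}$. If $p=1$,
then $u_R$ is $1$-Lipschitz, so the increments have norm at most $1$ and $\Var(F(X))\leq N=\sigma_1^2$.

If $1<p<2$, the conjugate exponent $q$ is larger than $2$. Morrey's inequality then states that the oscillation of a
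Lipschitz function $f:Q\to\R$ is at most $C\|\nabla f\|_{L^q(Q)}$. By Lemma~\ref{lem:average} and~\eqref{eq:dual}, the
oscillation of $\langle a,u_R\rangle$ is at most $C|R|^{-1/q}$ for every unit vector $a$. Hence
$\|u_R(y)-u_R(y')\|\leq C|R|^{-1/q}$ for all $y,y'$. Since the increments are orthogonal,
\[
\Var(F(X))\leq C\sum_{l=1}^Nl^{-2/q}\leq CN^{1-2/q}=C\sigma_p^2.\qedhere
\]
\end{proof}

By~\eqref{eq:sprvar}, Proposition~\ref{prop:varsmall} and Lemma~\ref{lem:additive}, the largest spread of a $d_p$-stable
map has order $\sigma_p$. Comparing with Lemma~\ref{lem:size} proves our first theorem.

\begin{thm}\label{th:small}
Let $1\leq p<2$. For all $N\geq2$ and $1\leq n\leq\infty$, one has $\rho_p(N,n)\asymp\sqrt{\log N}$. This order is
attained by the normalized total persistence.
\end{thm}

\section{Mapping random diagrams into Hilbert spaces of given dimension}
\label{sec:large}

For $p\geq2$, Morrey's inequality is no longer available, and the dimension starts to matter. In our second main
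result, we show that the largest spread has order $\sigma_p\sqrt\Lambda$.

\paragraph*{Two linear estimates.}
For a Lipschitz function $u:Q\to\R^n$, let
\[
w(u)=\sup_{\|a\|\leq1}\int_Q\|\nabla\langle a,u\rangle\|_1
\qquad\text{and}\qquad
v(u)=\int_Q\Big\|u-\int_Qu\Big\|^2.
\]
The planar Sobolev--Poincar\'e inequality states that, for a rectangle $P$ of aspect ratio at most $2$ and a Lipschitz
function $f:P\to\R$ with mean value $f_P$,
\begin{equation}\label{eq:sobolev}
\int_P|f-f_P|^2\leq C\Big(\int_P\|\nabla f\|\Big)^2,
\end{equation}
where $C$ does not depend on $P$. Applied to each coordinate, it gives $v(u)\leq Cn\,w(u)^2$. The next lemma replaces $n$
by a logarithm. Its core is a form of the estimate of~\cite{BG89}, which we prove by a covering argument in the style of
Rozenblum's eigenvalue bounds.

\begin{lem}\label{lem:eigen}
If $u:Q\to\R^n$ is $2$-Lipschitz for $\|\cdot\|_\infty$, then $v(u)\leq C\Lambda\,w(u)^2+N^{-4}$.
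\end{lem}

\begin{proof}
Let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of the covariance matrix of $u$ under the uniform measure, so
that $v(u)=\sum_j\lambda_j$. We claim that
\begin{equation}\label{eq:eigen}
\lambda_j\leq C\,w(u)^2/j.
\end{equation}
Let $g=(g_1,\dots,g_j)$ be the coordinates of $u$ along the first $j$ vectors of an orthonormal eigenbasis. Let
$h=(\sum_{l\leq j}\|\nabla g_l\|^2)^{1/2}$ and $I=\int_Qh$. We may assume $I>0$. By~\eqref{eq:khintchine},
\[
I\leq C\,\E\int_Q\Big\|\nabla\sum_{l\leq j}r_lg_l\Big\|\leq C\sqrt j\,w(u).
\]
Moreover, \eqref{eq:sobolev} and Minkowski's inequality give $\int_P\|g-g_P\|^2\leq C(\int_Ph)^2$ for every rectangle
$P\subset Q$ of aspect ratio at most $2$.

Let $k\geq1$ be an integer. By continuity, each $y\in Q$ is the center of a closed axis-parallel square of side at most
$2$ whose intersection $P_y$ with $Q$ satisfies $\int_{P_y}h=I/k$. The rectangle $P_y$ has aspect ratio at most $2$. By the
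Besicovitch covering theorem, some subfamily of these rectangles covers $Q$ and covers no point more than $\beta$ times,
where $\beta$ is an absolute constant. Integrating $h$ shows that this subfamily has at most $\beta k$ members. Let
$V\subset\R^j$ be the linear span of the mean values of $g$ on them. The covariance matrix of $g$ is at least $\lambda_j$
times the identity, and $\dim V^\perp\geq j-\beta k$. Therefore
\[
(j-\beta k)\lambda_j\leq\int_Q\dist(g,V)^2\leq\beta k\cdot C\,(I/k)^2\leq C\,\frac jk\,w(u)^2.
\]
If $j\geq2\beta$, the choice $k=\lfloor j/(2\beta)\rfloor$ gives~\eqref{eq:eigen}. If $j<2\beta$, we use
$\lambda_j\leq\lambda_1\leq Cw(u)^2$, which is~\eqref{eq:sobolev} for $P=Q$.

Summing~\eqref{eq:eigen} over $j\leq\min(n,N^4)$ gives at most $C\Lambda\,w(u)^2$. For the remaining eigenvalues, cut $Q$
into $N^4$ squares of side $N^{-2}$. The function $u$ stays within distance $N^{-2}$ of the span of its values at their
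centers. This span has dimension at most $N^4$, so $\sum_{j>N^4}\lambda_j\leq N^{-4}$.
\end{proof}

We call {\em $\eps$-random subset} a subset of $[N]$ that contains each element independently with probability $\eps$. The
following is a second moment version of an estimate in~\cite{Tro09}, with the same proof.

\begin{lem}\label{lem:restrict}
Let $t_1,\dots,t_N\in\R^n$ and $M(R)=\sup_{\|a\|\leq1}\sum_{i\in R}|\langle a,t_i\rangle|$. If $R$ is an $\eps$-random
subset, then
\[
\big(\E\,M(R)^2\big)^{1/2}\leq\eps\,M([N])+4\Big(\eps\sum_i\|t_i\|^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\delta_i=\mathbf 1_{i\in R}$. Then
$M(R)\leq\eps M([N])+\sup_{\|a\|\leq1}\big|\sum_i(\delta_i-\eps)|\langle a,t_i\rangle|\big|$. By symmetrization with an
independent copy of $R$, the $L^2$ norm of the last term is at most twice that of
$\sup_{\|a\|\leq1}\big|\sum_ir_i|\langle a,\delta_it_i\rangle|\big|$. The contraction principle (Theorem~4.12
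in~\cite{LT91}) gives, for every bounded set $\mathcal T\subset\R^N$,
\[
\E\sup_{\tau\in\mathcal T}\Big|\sum_ir_i|\tau_i|\Big|^2\leq4\,\E\sup_{\tau\in\mathcal T}\Big|\sum_ir_i\tau_i\Big|^2.
\]
We apply it conditionally on $R$, and conclude with $\E\|\sum_ir_i\delta_it_i\|^2=\eps\sum_i\|t_i\|^2$.
\end{proof}

\paragraph*{Variance of stable maps.}
Lemma~\ref{lem:average} gains a factor $|R|$, so it says little when $R$ is small. Small sets $R$ are those that detect
interactions between many points. The idea is to treat separately the interactions of about $1/\eps$ points, using an
$\eps$-random subset $R$, and to pay for them with an energy that adds up to at most $1$ over all dyadic values of $\eps$.

Recall the {\em Hoeffding decomposition} of a Lipschitz function $F:Q^N\to\R^n$:
\[
F=\sum_{S\subset[N]}F_S,\qquad F_S=\sum_{U\subset S}(-1)^{|S\setminus U|}\,\E[F\,|\,X_U].
\]
Here and below, we identify $F$ with the random vector $F(X)$. Each $F_S$ is Lipschitz, depends only on the points indexed
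by $S$, and has zero integral in each of them. Hence the $F_S$ are orthogonal, $\E[F\,|\,X_U]=\sum_{S\subset U}F_S$, and
$\Var(F)=\sum_{S\neq\emptyset}\E\|F_S\|^2$. Define the {\em energy}
\[
\En(F)=\E\sum_{i=1}^N\sum_{s=1}^2\|\partial_{i,s}F\|^2.
\]
The $F_S$ are orthogonal for the energy as well. Indeed, let $S\neq S'$. If $i\notin S\cap S'$, one of
$\partial_{i,s}F_S$ and $\partial_{i,s}F_{S'}$ vanishes. Otherwise, some $l\neq i$ lies in exactly one of the two sets, and
then one of these derivatives has zero integral in $x_l$ while the other does not depend on $x_l$. Moreover, if $F$ is
$\infty$-admissible, then $\|\sum_{i,s}r_{i,s}\partial_{i,s}F\|\leq1$ almost everywhere for all signs $r_{i,s}$. Squaring and
averaging over the signs gives
\begin{equation}\label{eq:energy}
\sum_S\En(F_S)=\En(F)\leq1.
\end{equation}

\begin{lem}\label{lem:band}
Let $G:Q^N\to\R^n$ be such that $G/2$ is $\infty$-admissible, and let $0<\eps\leq1$. Then
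\[
\sum_{S\,:\,\frac12<\eps|S|\leq1}\E\|G_S\|^2\leq\frac{C\Lambda}N\,\big(\eps+\En(G)\big).
\]
\end{lem}

\begin{proof}
We may assume $\eps>\frac1{2N}$, since the sum is empty otherwise. For $R\subset[N]$, let
\[
M_R(x)=\sup_{\|a\|\leq1}\sum_{i\in R}\|\nabla_i\langle a,G\rangle(x)\|_1.
\]
Fix a nonempty $R$, and let $u_R$ be the function~\eqref{eq:uR} associated with $G$. It is $2$-Lipschitz, and
Lemma~\ref{lem:average} with $q=1$ gives $|R|\,w(u_R)\leq\E[M_R(X)\,|\,X_{R^c}]$. For each $i\in R$,
\[
u_R(X_i)-\int_Qu_R=\E[G\,|\,X_{R^c\cup\{i\}}]-\E[G\,|\,X_{R^c}]=\sum_{S\,:\,S\cap R=\{i\}}G_S.
\]
We take second moments, sum over $i\in R$, and multiply by $|R|$. Lemma~\ref{lem:eigen} and Jensen's inequality then give
\begin{equation}\label{eq:fixedR}
|R|\sum_{S\,:\,|S\cap R|=1}\E\|G_S\|^2=|R|^2\,\E\,v(u_R)\leq C\Lambda\,\E\,M_R(X)^2+N^{-2}.
\end{equation}
The inequality between the two outer terms also holds for $R=\emptyset$.

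Now average~\eqref{eq:fixedR} over an $\eps$-random subset $R$ independent of $X$. By~\eqref{eq:dual}, $M_{[N]}\leq2$ almost
everywhere. For almost every $x$, Lemma~\ref{lem:restrict}, applied to $t_i=\partial_{i,1}G(x)$ and to
$t_i=\partial_{i,2}G(x)$, shows that the average of $M_R(x)^2$ is at most
$C(\eps^2+\eps\sum_{i,s}\|\partial_{i,s}G(x)\|^2)$. Since $N^{-2}\leq4\eps^2$ and $\Lambda\geq\log2$, the average of the
right-hand side of~\eqref{eq:fixedR} is at most $C\Lambda(\eps^2+\eps\,\En(G))$.

On the left-hand side, a set $S$ with $m\geq1$ elements receives the weight
\[
\E\big[\,|R|\,\mathbf 1_{|S\cap R|=1}\big]=m\eps\,(1-\eps)^{m-1}\big(1+(N-m)\eps\big).
\]
If $\frac12<m\eps\leq1$, then $(1-\eps)^{m-1}\geq1/{\rm e}$ and $1+(N-m)\eps\geq N\eps$, so this weight is at least
$N\eps/(2{\rm e})$. We drop the other sets and divide by $N\eps$.
\end{proof}

\begin{prop}\label{prop:varlarge}
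Let $1\leq p\leq\infty$. Every $d_p$-stable map $\Phi:\SpND\to\HS_n$ satisfies $\Var(\Phi(\RD))\leq C\sigma_p^2\Lambda$, where
$C$ is an absolute constant.
\end{prop}

\begin{proof}
If $F$ is $p$-admissible, then $N^{-1/p}F$ is $\infty$-admissible. By Remark~\ref{rem:reduction}, it is thus enough to show
that $\Var(F)\leq C\Lambda/N$ for every $\infty$-admissible $F$.

For $t>0$, let $P_tF=\sum_S{\rm e}^{-t|S|}F_S$. This is the average of $\E[F\,|\,X_U]$ over an ${\rm e}^{-t}$-random subset
$U$, so it is again $\infty$-admissible. For $j\geq0$, let $\eps_j=2^{-j}$ and
\[
G^j=P_{\eps_j}F-P_{2\eps_j}F=\sum_S\theta(\eps_j|S|)\,F_S,\qquad\text{where }\theta(t)={\rm e}^{-t}-{\rm e}^{-2t}.
\]
Then $G^j/2$ is $\infty$-admissible. For every $m\geq0$, the series $\sum_j\theta(\eps_jm)$ has nonnegative terms and
telescopes to $1-{\rm e}^{-2m}\leq1$. Hence $\sum_j\theta(\eps_jm)^2\leq1$, and~\eqref{eq:energy} gives
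$\sum_j\En(G^j)\leq1$.

Each nonempty $S$ satisfies $\frac12<\eps_j|S|\leq1$ for exactly one $j$, and $\theta\geq\frac15$ on $[\frac12,1]$. By
Lemma~\ref{lem:band},
\[
\Var(F)\leq25\sum_{j\geq0}\ \sum_{S\,:\,\frac12<\eps_j|S|\leq1}\E\|G^j_S\|^2
\leq\frac{C\Lambda}N\sum_{j\geq0}\big(\eps_j+\En(G^j)\big)\leq\frac{3C\Lambda}N.\qedhere
\]
\end{proof}

We record a consequence of the case $n=1$. The variance of a function of two independent variables is at most the sum of
its two expected conditional variances. So, if $f:\SpND\times\SpND\to\R$ is $1$-Lipschitz for $d_p$ in each argument, then
\begin{equation}\label{eq:twovar}
\Var\big(f(\RD,\RD')\big)\leq C\sigma_p^2.
\end{equation}

\paragraph*{An optimal feature map.}
We now show that Proposition~\ref{prop:varlarge} is sharp for $p\geq2$. No additive map can do this. Indeed, if
$\Sigma_\phi$ is $d_p$-stable, then comparing $N$ copies of one point with $N$ copies of another shows that $\phi$ is
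$N^{\frac1p-1}$-Lipschitz, so $\spr(\Sigma_\phi)\leq\sigma_p$ by Lemma~\ref{lem:additive}. The remedy is to switch the map off
on diagrams whose points are too clustered.

Fix a nonzero smooth function $\chi:\R^2\to[0,1]$ supported in the interior of $T$. For an integer $1\leq k\leq N^{1/8}$, let
\[
\phi(z)=\left(\chi(z)\,\frac{{\rm e}^{2\pi{\rm i}\langle\xi,z\rangle}}{\|\xi\|}\right)_{\xi\in\{1,\dots,k\}^2}
\in\mathbb C^{k^2}=\R^{2k^2},
\qquad h_k=\sum_{\xi\in\{1,\dots,k\}^2}\frac1{\|\xi\|^2}\asymp\log(1+k).
\]
Then $\|\phi(z)\|=\chi(z)\sqrt{h_k}$. The first derivatives of $\phi$ have norm at most $Ck$, and its second derivatives
have norm at most $Ck^2$. By the product rule and Parseval's identity on $Q$, there is a constant $\gamma_0$, depending only
on $\chi$, such that $\E\|\nabla\langle a,\phi\rangle(Z_1)\|^2\leq\gamma_0^2$ whenever $\|a\|\leq1$.

\begin{defin}
For a finite diagram $\Dg$, let
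\[
\Psi(\Dg)=\frac{\Sigma_\phi(\Dg)-N\,\E\phi(Z_1)}{\sqrt N},\qquad
\gamma(\Dg)=\sup_{\|a\|\leq1}\Big(\frac1N\sum_{z\in\Dg}\|\nabla\langle a,\phi\rangle(z)\|^2\Big)^{1/2}.
\]
Let $\Pi$ be the nearest point projection onto the ball of radius $N^{1/4}$ centered at $0$, and let
$\eta(t)=\min(1,\max(0,\gamma_0+2-t))$. The {\em truncated Fourier} feature map is
\[
\Phi_k(\Dg)=\eta(\gamma(\Dg))\,\Pi(\Psi(\Dg))\in\R^{2k^2}.
\]
\end{defin}

\begin{lem}\label{lem:fourier}
The map $\Phi_k$ is $C$-Lipschitz for $d_2$ on the space of all finite diagrams. Moreover,
$\spr(\Phi_k)\geq c\sqrt{\log(1+k)}$ as soon as $N$ is larger than an absolute constant $N_0$.
\end{lem}

\begin{proof}
Take two diagrams at distance $\delta$ for $d_2$, and an optimal partial matching. Pair each unmatched point with its
projection on $\Delta$, and interpolate linearly within each pair. This gives a path of diagrams $\Dg_t$, $t\in[0,1]$, whose
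points $z_l(t)$ have velocities $\dot z_l$ with $\sum_l\|\dot z_l\|^2\leq2\delta^2$. Since $\phi$ vanishes near $\Delta$,
points on $\Delta$ can be included in the sums defining $\Psi$ and $\gamma$. By the Cauchy--Schwarz inequality,
$\Psi(\Dg_t)$ moves with speed at most $\sqrt2\,\gamma(\Dg_t)\,\delta$. By the bound on the second derivatives of $\phi$, each
vector $N^{-1/2}(\nabla\langle a,\phi\rangle(z_l(t)))_l$ with $\|a\|\leq1$ moves with speed at most $Ck^2N^{-1/2}\delta$, and
hence so does $\gamma(\Dg_t)$. The maps $\eta$ and $\Pi$ are $1$-Lipschitz, and $t\,\eta(t)\leq\gamma_0+2$. So
$\Phi_k(\Dg_t)$ is a Lipschitz path whose speed is almost everywhere at most
\[
\sqrt2\,(\gamma_0+2)\,\delta+N^{1/4}\cdot Ck^2N^{-1/2}\delta\leq C\delta.
\]

We now show that the truncation is rarely active. Let $B(z)=\sum_{s=1}^2\partial_s\phi(z)\,\partial_s\phi(z)^\top$. Then
$\gamma(\RD)^2$ is the operator norm of $\frac1N\sum_iB(Z_i)$. The operator norm of $\E B(Z_1)$ is at most $\gamma_0^2$, and
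the Hilbert--Schmidt norm of $B(z)$ is at most $Ck^2$. Chebyshev's inequality in the Hilbert--Schmidt norm gives
$\Prob(\gamma(\RD)>\gamma_0+1)\leq Ck^4/N$. Also $\E\|\Psi(\RD)\|^2\leq h_k\leq k^2$, so
$\Prob(\|\Psi(\RD)\|>N^{1/4})\leq k^2N^{-1/2}$. Thus $\Phi_k(\RD)\neq\Psi(\RD)$ with probability at most $CN^{-1/4}$. Since
$\|\Phi_k-\Psi\|\leq\|\Psi\|$, the Cauchy--Schwarz inequality gives
\[
\E\|\Phi_k(\RD)-\Psi(\RD)\|\leq CN^{-1/8}\sqrt{h_k}.
\]
On the other hand, $\|\phi(z)-\phi(z')\|\geq|\chi(z)-\chi(z')|\sqrt{h_k}$, so $\spr(\Psi)\geq c\sqrt{h_k}$ by
Lemma~\ref{lem:additive}. The triangle inequality concludes the proof.
\end{proof}

\begin{prop}\label{prop:optimal}
Let $2\leq p\leq\infty$. There is a $d_p$-stable map $\Phi:\SpND\to\HS_n$ with $\spr(\Phi)\geq c\,\sigma_p\sqrt\Lambda$.
\end{prop}

\begin{proof}
If $n=1$ or $N\leq N_0$, then $\Lambda$ is bounded, and we use the normalized total persistence. Otherwise, let
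$k=\lfloor\min(\sqrt{n/2},N^{1/8})\rfloor$. Then $k\geq1$, $2k^2\leq n$ and $\log(1+k)\geq c\Lambda$. By
Lemma~\ref{lem:fourier} and~\eqref{eq:holder}, the map $\Phi=C^{-1}(2N)^{\frac1p-\frac12}\Phi_k$ has the required
properties.
\end{proof}

\paragraph*{Bottleneck distance between random diagrams.}
It remains to extend Lemma~\ref{lem:size} to $p=\infty$. The next lemma turns a partial matching into a perfect one. Cut
$Q$ into a grid of $m\times m$ equal cells, and assign each point of $Q$ to one cell containing it.

\begin{lem}\label{lem:hall}
Let $x,x'\in Q^N$ and $K=N/m^2$. Assume that each cell contains between $K/2$ and $2K$ points of $x$, and likewise for $x'$.
If $d_\infty(\Dg(x),\Dg(x'))<\frac1{2m}$, then $W_\infty(x,x')\leq\frac{18}m$.
\end{lem}

\begin{proof}
For a set $A$ of cells, let $\mu(A)$ and $\mu'(A)$ be the numbers of points of $x$ and of $x'$ in $A$. Let $A^+$ be the set
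of cells that share at least a corner with a cell of $A$, and let $b(A)=|A^+\setminus A|$. Let $O$ be the set of cells that
touch $\partial Q$. We first show that
\begin{equation}\label{eq:trace}
\min(|O\cap A|,|O\setminus A|)\leq4\,b(A).
\end{equation}
This is clear if $b(A)\geq m$, so assume $b(A)<m$. Call a row or column {\em mixed} if it has cells both inside and outside
$A$. It then contains a cell of $A^+\setminus A$, so there are at most $b(A)$ mixed rows and at most $b(A)$ mixed columns.
In particular, some row and some column are not mixed. As every row meets every column, the rows and columns that are not
mixed are either all inside $A$ or all outside $A$. A cell of $O$ of the opposite kind is an end of a mixed row or of a
mixed column, and~\eqref{eq:trace} follows.

Pull an optimal partial matching back to $Q$. Matched points are at distance less than $1/m$, so their cells share at least
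a corner. By~\eqref{eq:boundary}, all other points lie in cells of $O$. Counting the points of $x$ in $A$, and then the
points of $x'$ outside $A^+$, we get
\[
\mu(A)\leq\mu'(A^+)+2K|O\cap A|\qquad\text{and}\qquad N-\mu'(A^+)\leq N-\mu(A)+2K|O\setminus A|.
\]
By~\eqref{eq:trace}, it follows that $\mu(A)-\mu'(A^+)\leq8K\,b(A)$ for every $A$.

Now let $A_0=A$ and $A_{j+1}=A_j^+$, and choose $j\in\{0,\dots,16\}$ minimizing $b(A_j)$. The sets $A_j\setminus A_0$ and
$A_{17}\setminus A_{j+1}$ together have at least $16\,b(A_j)$ cells. Therefore
\[
\mu(A)-\mu'(A_{17})\leq\mu(A_j)-\mu'(A_{j+1})-\frac K2\cdot16\,b(A_j)\leq0.
\]
By Hall's marriage theorem, some perfect matching moves each point by at most $17$ cells in each direction.
\end{proof}

\begin{lem}\label{lem:sizeinf}
One has $\E\,d_\infty(\RD,\RD')\asymp\sigma_\infty(\log N)^{3/4}$.
\end{lem}

\begin{proof}
We may assume that $N$ is large. Let $\tau=\sigma_\infty(\log N)^{3/4}$ and $m=\lceil19/(c_0\tau)\rceil$, with $c_0$ as in
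Theorem~\ref{th:LS}. Then $K\asymp(\log N)^{3/2}$. By Chernoff's bound, the assumption of Lemma~\ref{lem:hall} on the cells
fails for $X,X'$ with probability at most $4m^2{\rm e}^{-K/8}$, which tends to $0$. With probability tending to $1$, we also
have $18/m<W_\infty(X,X')\leq C_0\tau$. When both events occur, Lemma~\ref{lem:hall} and~\eqref{eq:dW} give
$\frac1{2m}\leq d_\infty(\RD,\RD')\leq2C_0\tau$. So the median of $d_\infty(\RD,\RD')$ has order $\tau$. By~\eqref{eq:twovar},
the mean differs from the median by at most $C\sigma_\infty=o(\tau)$.
\end{proof}

By~\eqref{eq:sprvar} and Propositions~\ref{prop:varlarge} and~\ref{prop:optimal}, the largest spread of a $d_p$-stable map
has order $\sigma_p\sqrt\Lambda$ when $p\geq2$. Comparing with Lemmas~\ref{lem:size} and~\ref{lem:sizeinf} proves our second
theorem.

\begin{thm}\label{th:large}
For all $N\geq2$ and $1\leq n\leq\infty$, one has
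\[
\rho_p(N,n)\asymp\sqrt{\frac{\log N}{\log(1+\min(n,N))}}\quad\text{if }2\leq p<\infty,
\qquad\text{and}\qquad
\rho_\infty(N,n)\asymp\frac{(\log N)^{3/4}}{\sqrt{\log(1+\min(n,N))}}.
\]
\end{thm}

In particular, let $2\leq p<\infty$ and let $\alpha$ be larger than a constant depending on $p$. Then average distortion
$\alpha$ requires at least $N^{c/\alpha^2}-1$ features, and $\lceil N^{C/\alpha^2}\rceil$ features suffice. So the
finite-dimensional obstruction of~\cite{CB19} has a counterpart for typical diagrams. Its cause is different: a sample
fluctuates at about $\log N$ dyadic scales, and $n$ stable features can follow only about $\log n$ of them.

\section{Consequences for experiments}
\label{sec:expe}

We report no new computations. In this section, we explain what the results above imply for experiments such as that
of~\cite{CB19}.

\paragraph*{Individual ratios.} An experiment records one ratio for each pair of diagrams, whereas $\rho_p$ is a ratio of
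means. The next proposition connects the two.

\begin{prop}\label{prop:pairs}
Let $1\leq p\leq\infty$ and $\rho=\rho_p(N,n)$. For every $d_p$-stable map $\Phi:\SpND\to\HS_n$ and every $\eps>0$,
\[
\Prob\Big(d_p(\RD,\RD')\leq\eps\rho\,\|\Phi(\RD)-\Phi(\RD')\|\Big)\leq C\Big(\eps^2+\frac1{\log N}\Big).
\]
If $p\geq2$, the map of Proposition~\ref{prop:optimal} satisfies $d_p(\RD,\RD')\leq C\rho\,\|\Phi(\RD)-\Phi(\RD')\|$ with
probability at least $1-C/\Lambda$.
\end{prop}

\begin{proof}
Let $\tau=\E\,d_p(\RD,\RD')$ and $Y=\|\Phi(\RD)-\Phi(\RD')\|$. Since $\tau\geq c\,\sigma_p\sqrt{\log N}$, Chebyshev's
inequality and~\eqref{eq:twovar} show that $d_p(\RD,\RD')\in[\tau/2,2\tau]$ outside an event of probability at most
$C/\log N$. Our variance bounds and the two theorems give $\E Y^2\leq C\tau^2/\rho^2$. Hence
$\Prob(Y\geq\tau/(2\eps\rho))\leq C\eps^2$, which proves the first claim. For the map of Proposition~\ref{prop:optimal}, we
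have $\E Y\geq c\,\sigma_p\sqrt\Lambda$, where $\sigma_p\sqrt\Lambda\asymp\tau/\rho$, and $\Var(Y)\leq C\sigma_p^2$
by~\eqref{eq:twovar}. So $Y\geq\frac12\E Y$ outside an event of probability at most $C/\Lambda$. The second claim follows,
because $\Lambda\leq C\log N$.
\end{proof}

\paragraph*{Additive maps.} The three slowly growing ratios in~\cite{CB19} are those of the Persistence Weighted Gaussian
map~\cite{KHF16}, the Persistence Scale Space map~\cite{RHBK15} and the Persistence Image~\cite{AEK17}. Each has the form
$\Sigma_\phi$ for a fixed function $\phi$ that is continuous and nonconstant on $T$. By Lemmas~\ref{lem:size}
and~\ref{lem:additive}, the ratio $\E\,d_1(\RD,\RD')/\spr(\Sigma_\phi)$ has order $\sqrt{\log N}$, with constants depending on
$\phi$. By Theorem~\ref{th:small}, no $d_1$-stable map achieves a slower growth.

\paragraph*{Sliced Wasserstein distance.} The Sliced Wasserstein distance ${\rm SW}$ of~\cite{CCO17} is, up to a constant
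factor, the integral over $(\omega,s)\in\mathbb S^1\times\R$ of
$|\Sigma_{\phi_{\omega,s}}(\Dg)-\Sigma_{\phi_{\omega,s}}(\Dg')|$, where
$\phi_{\omega,s}(z)=\mathbf 1_{\langle z,\omega\rangle\leq s}-\mathbf 1_{\langle\pi(z),\omega\rangle\leq s}$ and $\pi$ is the
orthogonal projection on $\Delta$. For diagrams in $T$, only $|s|\leq\sqrt2$ contributes. Applying Lemma~\ref{lem:additive}
for each $(\omega,s)$ gives $\E\,{\rm SW}(\RD,\RD')\geq c\sqrt N$ and $\E\,{\rm SW}(\RD,\RD')^2\leq CN$. By H\"older's
inequality, $\E\sqrt{{\rm SW}(\RD,\RD')}\asymp N^{1/4}$. The experiment compares $d_1$ with $\sqrt{\rm SW}$, and the ratio of
their means has order $N^{1/4}\sqrt{\log N}$. This is faster than for additive maps, as observed in~\cite{CB19}, but slower
than the linear growth suggested there.

\section{Conclusion}

We determined the order of the least average distortion of a stable feature map on random persistence diagrams, for all
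diagram distances and all dimensions. The growth observed by Carri\`ere and Bauer for $d_1$ is forced by stability. The
same holds for every $p<2$ and for the bottleneck distance. For $2\leq p<\infty$ the growth can be removed, but only by a
map that is not additive and whose dimension is at least a power of the number of points.

The proofs of Propositions~\ref{prop:varsmall} and~\ref{prop:varlarge} apply whenever the points are independent with a
common law that is a Lipschitz image of the uniform law on the square, with constants depending on the Lipschitz
constant. The points of a diagram computed from random data are usually dependent, and we leave that case open.

\begin{thebibliography}{RHBK15}

\bibitem[AEK+17]{AEK17}
H.~Adams, T.~Emerson, M.~Kirby, R.~Neville, C.~Peterson, P.~Shipman, S.~Chepushtanova, E.~Hanson, F.~Motta, and
L.~Ziegelmeier.
Persistence images: a stable vector representation of persistent homology.
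{\em J. Mach. Learn. Res.}, 18, 2017.

\bibitem[AKT84]{AKT84}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady.
On optimal matchings.
{\em Combinatorica}, 4, 1984.

\bibitem[ANN18]{ANN18}
A.~Andoni, A.~Naor, and O.~Neiman.
Snowflake universality of Wasserstein spaces.
{\em Ann. Sci. \'Ec. Norm. Sup\'er.}, 51, 2018.

\bibitem[AST19]{AST19}
L.~Ambrosio, F.~Stra, and D.~Trevisan.
A PDE approach to a 2-dimensional matching problem.
{\em Probab. Theory Related Fields}, 173, 2019.

\bibitem[BG89]{BG89}
J.~Bourgain and M.~Gromov.
Estimates of Bernstein widths of Sobolev spaces.
In {\em Geometric Aspects of Functional Analysis (1987--88)}, Lecture Notes in Math. 1376. Springer, 1989.

\bibitem[BGP22]{BGP22}
D.~Bate and A.~L. Garc\'ia Pulido.
Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric.
arXiv:2212.01280, 2022.

\bibitem[BW20]{BW20}
P.~Bubenik and A.~Wagner.
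Embeddings of persistence diagrams into Hilbert spaces.
{\em J. Appl. Comput. Topol.}, 4, 2020.

\bibitem[CB19]{CB19}
M.~Carri\`ere and U.~Bauer.
On the metric distortion of embedding persistence diagrams into separable Hilbert spaces.
In {\em Symposium on Computational Geometry}, 2019. arXiv:1806.06924.

\bibitem[CCO17]{CCO17}
M.~Carri\`ere, M.~Cuturi, and S.~Oudot.
Sliced Wasserstein kernel for persistence diagrams.
In {\em International Conference on Machine Learning}, 2017.

\bibitem[CEH07]{CEH07}
D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer.
Stability of persistence diagrams.
{\em Discrete Comput. Geom.}, 37, 2007.

\bibitem[CLPS14]{CLPS14}
S.~Caracciolo, C.~Lucibello, G.~Parisi, and G.~Sicuro.
Scaling hypothesis for the Euclidean bipartite matching problem.
{\em Phys. Rev. E}, 90, 2014.

\bibitem[DMT26]{DMT26}
M.~D'Achille, F.~Mattesini, and D.~Trevisan.
Concentration for random Euclidean combinatorial optimization.
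arXiv:2602.21851, 2026.

\bibitem[GRK05]{GRK05}
A.~Goel, S.~Rai, and B.~Krishnamachari.
Monotone properties of random geometric graphs have sharp thresholds.
{\em Ann. Appl. Probab.}, 15, 2005.

\bibitem[KHF16]{KHF16}
G.~Kusano, Y.~Hiraoka, and K.~Fukumizu.
Persistence weighted Gaussian kernel for topological data analysis.
In {\em International Conference on Machine Learning}, 2016.

\bibitem[LM26]{LM26}
C.~Letrouit and Q.~M\'erigot.
Embedding large subsets of Wasserstein spaces into Banach spaces.
arXiv:2610.12029, 2026.

\bibitem[LS89]{LS89}
T.~Leighton and P.~Shor.
Tight bounds for minimax grid matching with applications to the average case analysis of algorithms.
{\em Combinatorica}, 9, 1989.

\bibitem[LT91]{LT91}
M.~Ledoux and M.~Talagrand.
{\em Probability in Banach Spaces}.
Springer, 1991.

\bibitem[MMV26]{MMV26}
S.~Majhi, A.~Mitra, and \v{Z}.~Virk.
Coarse embeddings beyond doubling: persistence diagrams and multiparameter modules.
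arXiv:2611.12866, 2026.

\bibitem[MV24]{MV24}
A.~Mitra and \v{Z}.~Virk.
Geometric embeddings of spaces of persistence diagrams with explicit distortions.
arXiv:2401.05298, 2024.

\bibitem[Nao21]{Nao21}
A.~Naor.
An average John theorem.
{\em Geom. Topol.}, 25, 2021.

\bibitem[NS07]{NS07}
A.~Naor and G.~Schechtman.
Planar earthmover is not in $L_1$.
{\em SIAM J. Comput.}, 37, 2007.

\bibitem[Rab08]{Rab08}
Y.~Rabinovich.
On average distortion of embedding metrics into the line.
{\em Discrete Comput. Geom.}, 39, 2008.

\bibitem[RHBK15]{RHBK15}
J.~Reininghaus, S.~Huber, U.~Bauer, and R.~Kwitt.
A stable multi-scale kernel for topological machine learning.
In {\em Conference on Computer Vision and Pattern Recognition}, 2015.

\bibitem[Tal95]{Tal95}
M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
{\em Publ. Math. IH\'ES}, 81, 1995.

\bibitem[Tro09]{Tro09}
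J.~A. Tropp.
Column subset selection, matrix factorization, and eigenvalue optimization.
In {\em Symposium on Discrete Algorithms}, 2009.

\bibitem[Wag21]{Wag21}
A.~Wagner.
Nonembeddability of persistence diagrams with $p>2$ Wasserstein metric.
{\em Proc. Amer. Math. Soc.}, 149, 2021.

\end{thebibliography}

\end{document}
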